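# Minimum Uncertainty Projections for Homoscedastic Gaussian Classes via Lossless Rounding: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correcting Generalized Label Shift (GLS) calls for a transformation that is conditionally invariant and keeps the classes distinguishable. Maximizing a sum of pairwise discrepancies, the usual route to the second goal, can be far from Bayes optimal. We study linear transformations for $c$ Gaussian classes with a common covariance. The class parameters, the target prior and the subspace spanned by an additive conditional shift are assumed known. We give a randomized polynomial-time algorithm that competes with the best $d$-dimensional invariant linear transformation. With $(\sqrt d+2\sqrt{\log c}+2)^2$ output dimensions, the conditional entropy of the label is within $\varepsilon$ of the optimum. With $O(d\eta^{-2}\log(c/\varepsilon))$ dimensions, the Bayes error is at most $1+\eta$ times the optimum plus $\varepsilon$. An additive guarantee holds for classes that are Gaussian mixtures with a common covariance. The main tool is a *lossless rounding* theorem, which turns a fractional projection into a true one without decreasing any pairwise discrepancy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the coefficient of $\sqrt{\log c}$ cannot be made arbitrarily small, and the first guarantee cannot hold for the Bayes error.

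## 1 Introduction

A model trained in one environment is often used in another, where both the class proportions and the appearance of each class have changed. GLS [1], [2], [3] handles this with a transformation $Z=G(X)$ whose class-conditional distributions agree across domains. A constant map also has this property. So the real task is to find, among the invariant transformations, one that leaves the least uncertainty about the label.

Luo and Ren [1] formulate this task as the minimum uncertainty principle. They collect the class geometry in a conditional metric operator and maximize the sum of the inter-class discrepancies, with the aim of minimizing the Bayes error. The aim is difficult even for a linear $G$ with $d$ outputs and $c$ Gaussian classes sharing one covariance. That case is the classical problem of Bayes-optimal discriminant analysis, which has been approached in three ways.

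**(I)** *Pairwise criteria* optimize a sum, a weighted sum, a geometric mean or the minimum of the class distances [4], [5], [6], [7]. The sum is easy to optimize, but it can merge nearby classes. The other criteria are handled by approximations or local methods.

**(II)** *Direct methods* minimize the Bayes error itself. Solutions are known for three classes [8], and for $d=1$ through convex problems indexed by the orderings of the projected means [9].

**(III)** *Information criteria* maximize $I(Y;Z)$ by gradient ascent [10], without a global guarantee under the dimension constraint.

Two difficulties remain. The transformations of a given dimension form a nonconvex set, and the Bayes error is a nonconvex function. We know of no earlier polynomial-time method that comes within a factor $1+\eta$ of the optimal Bayes error with a dimension overhead logarithmic in $c$.

In this work we remove both difficulties by allowing such an overhead. The contributions below concern linear transformations and known model parameters.

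- We prove a lossless rounding theorem. Every matrix $0\preceq\Pi\preceq I$ of trace $d$ is dominated, on any $n$ given vectors, by an orthogonal projection of rank $(\sqrt d+O(\sqrt{\log 2n}))^2$. This result needs no distributional assumption.
- For Gaussian classes with a common covariance, we match the least conditional entropy attainable in dimension $d$, up to $\varepsilon$. The output dimension is $(1+o(1))d$ when $d\gg\log c$.
- With a logarithmic factor more dimensions, the same algorithm is nearly Bayes optimal. For mixture classes with a common covariance, a polylogarithmic overhead gives an additive guarantee for all bounded losses at once.
- We prove that an overhead of order $\log c$ is unavoidable in the worst case, and that the Bayes error requires more overhead than the entropy, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Related Works

Section 2.1 reviews the learning problem. Section 2.2 reviews the tools that we build on.

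### 2.1 Transferability and Discriminability

**Transferability.** Zhang et al. [2] and Gong et al. [11] study linear models of conditional shift. Tachet des Combes et al. [3] and Luo and Ren [12] bound the target risk in terms of conditional invariance. These works do not show how to compute the most discriminative invariant map of a given dimension.

**Discriminability.** For Gaussian classes with a common covariance, $c-1$ discriminant directions lose nothing [4], [13]. The difficulty arises when $d\ll c$. Bian and Tao [7] use a semidefinite relaxation of the max-min distance criterion and then refine its solution locally. We use the same relaxed set of matrices.

### 2.2 Gaussian Comparison and Rank Reduction

**Gaussian comparison.** Monotonicity of Gaussian functionals in pairwise distances goes back to Slepian [14] and Kahane [15]. Aishwarya and Li [16] prove it for entropy. Concavity of mutual information in the matrix signal-to-noise ratio is also known [17], [18]. Theorem 1 collects these facts, and we claim no novelty for it.

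**Rank reduction.** Tantipongpipat et al. [19] round the relaxation without loss using about $\sqrt{2n}$ extra dimensions for $n$ criteria. With $n=\binom c2$ this is about $c$, which gives nothing here. Johnson–Lindenstrauss sampling [20], [21] reaches rank $O(\log n)$, but it distorts the criteria and does not respect the constraint $\Pi\preceq I$. Our random subspace is of the kind whose *expected* projector is studied by Dereziński et al. [22]. We obtain exact domination from Gordon's escape theorem [23].

The passage from entropy to error is related to the entropy-decrement argument in correlation rounding [24]. Our first hardness proof uses the link between colorings and vector embeddings [25].

## 3 Theoretical Insight

We first reduce the problem to the choice of a projection, and then describe how uncertainty depends on the conditional metric. Logarithms are natural, and all proofs of numbered results are in the supplement.

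### 3.1 Conditional Invariant Projections

Let $c\ge2$ and $P^s_{X|y}=N(m_y,\Sigma)$ with $\Sigma\succ0$. A target sample of class $y$ is a source sample of that class plus an independent perturbation $\xi_y$ of arbitrary law. The target prior $q$ is arbitrary. Let $\mathcal S$ be the span of the supports of the $\xi_y$. We assume that $m_y,\Sigma,q$ and $\mathcal S$ are given. The case $\mathcal S=\{0\}$ is ordinary discriminant analysis.

The map $G(x)=Wx$ is conditionally invariant exactly when $W\mathcal S=\{0\}$. Indeed, characteristic functions are nonzero near the origin. Invariance therefore forces the characteristic function of $W\xi_y$ to equal one there, so $W\xi_y=0$ almost surely. The converse is immediate.

Whiten $X$ and restrict it to the orthogonal complement of $\Sigma^{-1/2}\mathcal S$. Call this space $\mathbb R^D$, and call the resulting class means $\mu_y$. An invariant linear map of rank $d$ then carries the same information as an orthogonal projection of rank $d$ on $\mathbb R^D$.

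We embed these projections in the convex sets
$$\mathcal F_k=\{\Pi=\Pi^T:\ 0\preceq\Pi\preceq I,\ \operatorname{tr}\Pi\le k\}.$$
For $Y\sim q$ and independent standard Gaussian noise $g$, put $Z_\Pi=\Pi^{1/2}\mu_Y+g$. When $\Pi$ is a projection, $Z_\Pi$ is the projected sample together with irrelevant noise coordinates. Define the **decision uncertainty** and the **Bayes error** by
$$\mathcal H(\Pi)=H(Y\mid Z_\Pi),\qquad \mathcal E(\Pi)=\min_h\Pr[h(Z_\Pi)\ne Y].$$
Write $\mathcal H_d^*$ and $\mathcal E_d^*$ for their minima over projections of rank at most $d$.

### 3.2 Uncertainty and the Conditional Metric

For the linear kernel, the conditional metric operator of [1] corresponds to the Gram matrix $M_{ij}=\mu_i^T\Pi\mu_j$. The squared discrepancies are
$$\Delta_{ij}(\Pi)=(\mu_i-\mu_j)^T\Pi(\mu_i-\mu_j).$$

Theorem 2 of [1] asserts that maximizing the sum of the discrepancies minimizes the Bayes error. With the discrepancies $\Delta_{ij}$ this fails under a dimension constraint, because of the known class separation problem [5], [6].

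For example, take $c=2m$ equally likely means $Le_j\pm\ell e_0$, where $1\le j\le m$ and $L^2>m\ell^2$. The sum is maximized by the leading principal directions of the means. The first $m-1$ of these are orthogonal to $e_0$, so the error is at least $1/2$ in every dimension below $c/2$. Yet one generic direction has error tending to zero as $\ell$ and $L/\ell$ grow.

The discrepancies do control the error when they are compared one by one.

**Theorem 1.** *For every prior $q$:*

1. *If $\Delta_{ij}(\Pi')\ge\Delta_{ij}(\Pi)$ for all $i,j$, then $\mathcal H(\Pi')\le\mathcal H(\Pi)$ and $\mathcal E(\Pi')\le\mathcal E(\Pi)$.*
2. *$\mathcal H$ is convex, with gradient $-\frac12\mathbb E\operatorname{Cov}(\mu_Y\mid Z_\Pi)$.*

Thus
$$h_k=\min_{\Pi\in\mathcal F_k}\mathcal H(\Pi)\le\mathcal H_k^* \tag{1}$$
is a convex program. Its solution may have full rank. We need a projection of low rank that decreases none of its discrepancies.

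## 4 Minimum Uncertainty via Lossless Rounding

Section 4.1 gives the rounding theorem. Section 4.2 applies rounding to other discrepancy objectives.

### 4.1 Lossless Rounding

**Theorem 2 (Lossless rounding).** *Let $\Pi\in\mathcal F_\tau$ and $t>0$, and let $r\ge1+(\sqrt\tau+1+t)^2$ be an integer. Let $\Gamma\in\mathbb R^{r\times D}$ have independent standard Gaussian entries. Let $P$ be the orthogonal projection whose kernel is*
$$\mathcal N=(I-\Pi)^{1/2}\ker(\Gamma\Pi^{1/2}). \tag{2}$$
*Then $\operatorname{rank}P\le r$ almost surely, and for every fixed $v\in\mathbb R^D$,*
$$\Pr[v^TPv<v^T\Pi v]\le e^{-t^2/2}.$$

There is no distortion factor, and the rank does not depend on $D$. Take $t=2\sqrt{\log c}$. With probability at least $1/2$, no discrepancy decreases. By Theorem 1, $P$ is then at least as good as $\Pi$ in both uncertainty and error, under every label shift simultaneously.

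### 4.2 General Discrepancy Optimization

**Corollary 1.** *Let $v_1,\dots,v_n\in\mathbb R^D$, and let $\Psi$ be nonincreasing in each of its $n$ arguments. Every $\Pi\in\mathcal F_d$ can be rounded in expected polynomial time to a projection $P$ of rank at most $(\sqrt d+1+\sqrt{2\log 2n})^2+2$ with*
$$\Psi\big((v_j^TPv_j)_j\big)\le\Psi\big((v_j^T\Pi v_j)_j\big).$$

For convex $\Psi$, the best $\Pi$ is found by convex programming. This covers the geometric-mean and max-min criteria [6], [7]. The $v_j$ may also be differences of kernel mean embeddings of arbitrary class distributions, since only their Gram matrix is needed.

The corollary also applies to fair PCA with $n_0$ groups, using the columns of the square roots of the group covariances. Every group keeps its relaxed variance with $O(\sqrt{d\log(n_0D)}+\log(n_0D))$ extra dimensions. This improves on the $O(\sqrt{n_0})$ of [19] when the groups are numerous.

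A two-sided version handles approximate invariance.

**Proposition 1.** *For $\Pi\in\mathcal F_d$, $\eta\in(0,1]$ and vectors $v_1,\dots,v_n$, there is a matrix $0\preceq A\preceq I$ of rank $O(d+\eta^{-2}\log 2n)$ such that*
$$v_j^T\Pi v_j\le v_j^TAv_j\le(1+\eta)v_j^T\Pi v_j\quad\text{for all }j.$$

Suppose the shifts are translations $\delta_y$. Keep the whole whitened space and let $\mu_y$ be the target means. The transfer uncertainty $\mathcal J_{\rm TU}(\Pi)=\sum_yq_y\delta_y^T\Pi\delta_y$ is linear, so $\mathcal H+\lambda\mathcal J_{\rm TU}$ is convex. Proposition 1 rounds its minimizer without increasing $\mathcal H$, and increases $\mathcal J_{\rm TU}$ by a factor at most $1+\eta$. Here $Z_A$ is realized by a linear map followed by independent Gaussian noise.

## 5 Model Analysis and Algorithm

We present the algorithm in Section 5.1, its guarantees in Section 5.2, and the computational limits in Section 5.3.

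### 5.1 Algorithm

> **Algorithm 1: Minimum Uncertainty Projection**
>
> **Input:** means $\mu_y\in\mathbb R^D$, prior $q$, integer budget $k\ge1$, and $\varepsilon,\delta\in(0,1]$.
>
> **Output:** a projection $P$.
>
> 1. Set $r=\lfloor(\sqrt k+2\sqrt{\log c}+2)^2\rfloor$. If $r\ge D$, return $I$.
>
> *Relaxation stage*
>
> 2. Set $\mathcal K=\{\Pi\in\mathcal F_{k+1}:\Pi\succeq I/D\}$, $\Pi_1=I/D$, $T=\lceil D^5/(\varepsilon\delta)^2\rceil$ and $\alpha=(D^3T)^{-1/2}$.
> 3. For $t=1,\dots,T$: simulate $Z_{\Pi_t}$ and compute the posterior $p$ of $Y$. Let $\Pi_{t+1}$ be the Frobenius-nearest point of $\mathcal K$ to $\Pi_t+\frac\alpha2\operatorname{Cov}_{y\sim p}(\mu_y)$.
> 4. Set $\hat\Pi=T^{-1}\sum_{t\le T}\Pi_t$.
>
> *Rounding stage*
>
> 5. Draw $P$ from $\hat\Pi$ by Eq. (2) until $\Delta_{ij}(P)\ge\Delta_{ij}(\hat\Pi)$ for all $i,j$. Return $P$.

The nearest point in Step 3 is obtained by shifting and clipping eigenvalues. We count arithmetic operations, and treat eigendecompositions, elementary functions and Gaussian sampling as exact. The expected cost is polynomial in $c,D,1/\varepsilon$ and $1/\delta$, whatever the size of the means.

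### 5.2 Optimality Analysis

**Theorem 3 (Optimality).** *In the model of Section 3.1, Algorithm 1 returns a conditionally invariant projection of rank at most $(\sqrt k+2\sqrt{\log c}+2)^2$. With probability at least $1-\delta$,*
$$\mathcal H(P)\le h_k+\varepsilon\le\mathcal H_k^*+\varepsilon, \tag{3}$$
*and, for every $1\le d\le k$,*
$$\sqrt{\mathcal E(P)}\le\sqrt{\mathcal E_d^*}+\sqrt{2\varepsilon+2\,\frac{d+1}{k+1}\,\mathcal E_d^*\log\frac{3c}{\mathcal E_d^*}}. \tag{4}$$
*In particular, for $\eta,\varepsilon_0\in(0,1]$, the choices $k=\lceil12(d+1)\eta^{-2}\log(3c/\varepsilon_0)\rceil$ and $\varepsilon=\eta\varepsilon_0/12$ give rank $O(k)$ and*
$$\mathcal E(P)\le(1+\eta)\mathcal E_d^*+\varepsilon_0. \tag{5}$$

No separation between the classes is assumed. The idea behind Eq. (4) is that, once the budget is large, $d$ further directions add little information. They therefore cannot improve the decision by much.

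The same idea applies to classes that are not Gaussian. We use the mixture model of [26], which includes Gaussian kernel density estimates with a common bandwidth.

**Theorem 4 (Mixture classes).** *In Section 3.1, let each source class instead be a known mixture of Gaussians with covariance $\Sigma$, with $n\ge2$ components in total. Run Algorithm 1 with the components as classes, weighted by their target probabilities. Use accuracy $\varepsilon^2\le1$ and budget*
$$k=\big\lceil200\,(d\varepsilon^{-2}\log n+\varepsilon^{-4}\log^3n)\big\rceil.$$
*The output has rank $O(k)$. With probability at least $1-\delta$, the following holds for every loss with values in $[0,1]$. The target Bayes risk of the output exceeds that of the best invariant linear map of rank at most $d$ by at most $\varepsilon$.*

### 5.3 Complexity Analysis

Here an *efficient algorithm* takes a rational instance of Section 3.1 together with $d$ and $\varepsilon$. It returns a rational linear map in time polynomial in the input size and $1/\varepsilon$, and succeeds with probability at least $2/3$.

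**Theorem 5 (Hardness).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $C\ge1$. The following hold even for $\Sigma=I$ and $\mathcal S=\{0\}$.*

1. *There is $\gamma>0$ such that no efficient algorithm guarantees rank at most $Cd+\gamma\log c$ together with $\mathcal H\le\mathcal H_d^*+\varepsilon$. The same is true for the guarantee $\mathcal E\le C\mathcal E_d^*+\varepsilon$. Both statements hold for uniform priors.*
2. *No efficient algorithm guarantees rank at most $1.001d+C\log c$ together with $\mathcal E\le\mathcal E_d^*+\varepsilon$.*

Since $(\sqrt d+a\sqrt{\log c}+2)^2\le18d+2a^2\log c$, the first part shows that the coefficient of $\sqrt{\log c}$ in Theorem 3 cannot be made arbitrarily small. The second part shows that Eq. (3) has no analogue for the Bayes error at that rank. This gives a computational reason to minimize uncertainty instead of error.

## 6 Conclusion

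For known Gaussian classes with a common covariance, the minimum uncertainty principle can be carried out over linear maps in polynomial time, with a small dimension overhead. A convex program chooses the conditional metric, and lossless rounding realizes it by a projection. A logarithmic factor more dimensions gives a nearly optimal Bayes error.

We have not addressed how to estimate the shift subspace and the target prior from unlabeled data. It also remains open whether $O_\eta(d+\log c)$ dimensions suffice for Eq. (5).

## Supplement: Proofs

Put $\varphi(x)=x\log(3c/x)$, with $\varphi(0)=0$. This function is increasing on $[0,1]$. The bound $1-\max_yp_y\le H(p)$ and Fano's inequality give
$$\mathcal E\le\mathcal H\le\varphi(\mathcal E). \tag{6}$$

### A. Proof of Theorem 1

Discard classes of zero prior. Let $\zeta\sim N(0,M)$, and define
$$s_y=q_ye^{\zeta_y-M_{yy}/2},\qquad S=\sum_ys_y,\qquad p=s/S.$$
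Taking densities with respect to the standard Gaussian gives
$$\mathcal H=\mathbb E\sum_ys_y\log\frac S{s_y},\qquad\mathcal E=\mathbb E\,[S-\max_ys_y].$$
Under the measure reweighted by $S$, the vector $p$ has the law of the posterior of $Y$ given $Z_\Pi$.

Let $F$ be smooth and homogeneous of degree one on $(0,\infty)^c$. Assume that $F$, $s_i\partial_iF$ and $s_is_j\partial_{ij}F$ are bounded by a constant times $S$. This holds for every $F$ used below.

Consider a segment $M_t=M_0+tA$ of positive semidefinite matrices. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF(s)=\frac12\sum_{i,j}A_{ij}w_{ij},\qquad w_{ij}=\mathbb E[s_is_j\partial_{ij}F]. \tag{7}$$
The first-order terms cancel against the derivative of $-M_{yy}/2$. By homogeneity, the rows of the symmetric matrix $w$ sum to zero. So Eq. (7) equals
$$-\frac14\sum_{i\ne j}(A_{ii}+A_{jj}-2A_{ij})w_{ij}.$$

The bracket is the change in $\Delta_{ij}$. Hence $\mathbb EF$ is nonincreasing in the discrepancies whenever $\partial_{ij}F\ge0$ for $i\ne j$. For the entropy, these derivatives equal $1/S$. For $F=S-\|s\|_m$ with $m>1$, they equal $(m-1)(s_is_j)^{m-1}\|s\|_m^{1-2m}$. Letting $m\to\infty$ proves part 1.

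For the entropy, $s_is_j\partial_{ij}F=-SC_{ij}$, where $C=\operatorname{diag}(p)-pp^T\succeq0$. Thus
$$\frac{d\mathcal H}{dt}=-\frac12\mathbb E[S\operatorname{tr}(AC)]=\mathbb EF_1(s),\qquad F_1(s)=\frac12\Big(\frac{s^TAs}S-\sum_iA_{ii}s_i\Big).$$
Since $M_{ij}=\mu_i^T\Pi\mu_j$, this is the stated gradient. Moreover,
$$\partial_{ij}F_1=(e_i-p)^TA(e_j-p)/S,$$
so $s_is_j\partial_{ij}F_1=S(CAC)_{ij}$. Applying Eq. (7) to $F_1$ yields
$$\frac{d^2\mathcal H}{dt^2}=\frac12\mathbb E\big[S\,\|C^{1/2}AC^{1/2}\|_F^2\big]\ge0.\qquad\blacksquare$$

### B. Proofs of Theorem 2 and Corollary 1

For a nonempty closed subset $U$ of the unit sphere, let $w(U)=\mathbb E\max_{x\in U}\langle g,x\rangle$. Gordon's theorem [23] states that
$$\mathbb E\min_{x\in U}\|\Gamma x\|\ge\mathbb E\|g_r\|-w(U),$$
where $g_r$ is standard Gaussian in $\mathbb R^r$. We have $\mathbb E\|g_r\|\ge\sqrt{r-1}$, and the minimum is 1-Lipschitz in $\Gamma$. Gaussian concentration therefore gives
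$$\Pr[U\cap\ker\Gamma\ne\emptyset]\le e^{-t^2/2}\quad\text{if }\sqrt{r-1}\ge w(U)+t. \tag{8}$$

**Rank.** Write $R=(I-\Pi)^{1/2}$. The space $\ker(\Gamma\Pi^{1/2})$ has dimension at least $D-r$. If $u$ lies in it and $Ru=0$, then $\Pi u=u$ and $\Gamma u=0$. The eigenspace of $\Pi$ for eigenvalue one has dimension at most $\tau\le r$, so almost surely this forces $u=0$. Hence $\dim\mathcal N\ge D-r$.

**Failure event.** Put $a=Rv$, and suppose $v^TPv<v^T\Pi v$. Then the component of $v$ in $\mathcal N$ has squared norm greater than $\|a\|^2$. So there is $u$ with
$$\Gamma\Pi^{1/2}u=0,\qquad\langle Ru,v\rangle^2>\|a\|^2\|Ru\|^2.$$
With $x=\Pi^{1/2}u$, the inequality reads
$$\langle u,a\rangle^2>\|a\|^2(\|u\|^2-\|x\|^2).$$
Thus $a\ne0$, and the component $u_\perp$ of $u$ orthogonal to $a$ satisfies $\|u_\perp\|<\|x\|$. Rescale so that $\|x\|=1$, and put $b=\Pi^{1/2}a$. Then $\Gamma x=0$, and $x$ belongs to the closed set
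$$U=\{x:\ \|x\|=1,\ x=\Pi^{1/2}z+\beta b\text{ for some }\|z\|\le1,\ \beta\in\mathbb R\}.$$
This set does not depend on $\Gamma$.

**Width.** Let $Q$ be the projection onto $b^\perp$. For $x\in U$,
$$\langle g,x\rangle=\langle(I-Q)g,x\rangle+\langle Qg,\Pi^{1/2}z\rangle\le\|(I-Q)g\|+\|\Pi^{1/2}Qg\|.$$
Hence $w(U)\le1+\sqrt\tau$, and Eq. (8) proves the theorem.

For the corollary, take $t=\sqrt{2\log2n}$. By a union bound, each draw dominates $\Pi$ on all the $v_j$ with probability at least $1/2$. This event can be checked, so we redraw until it occurs. $\blacksquare$

### C. Proof of Proposition 1

Split $\Pi=\Pi_1+\Pi_2$ spectrally, with the eigenvalues above $1/32$ in $\Pi_1$. Then $\operatorname{rank}\Pi_1\le32d$. Take a Gaussian matrix $\Gamma$ with $m=\lceil32d+C_0\eta^{-2}\log2n\rceil$ rows, and set
$$A=\Pi_1+\frac{1+\eta/2}{m}\,\Pi_2^{1/2}\Gamma^T\Gamma\,\Pi_2^{1/2}.$$

For a large absolute constant $C_0$, chi-square tail bounds give
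$$\|\Gamma\Pi_2^{1/2}v_j\|^2/m\in(1\pm\eta/4)\,v_j^T\Pi_2v_j\quad\text{for all }j$$
with probability at least $3/4$. This implies both required inequalities.

The standard Gaussian norm bound $\mathbb E\|\Gamma B\|\le\|B\|_F+\sqrt m\|B\|$ gives $\mathbb E\|\Gamma\Pi_2^{1/2}\|\le\sqrt{m/8}$. By Markov's inequality, the second summand of $A$ has norm at most $3/4$ with probability at least $1/2$. The two summands act on orthogonal subspaces, so then $A\preceq I$. Both events hold together with probability at least $1/4$. $\blacksquare$

### D. Proof of Theorem 3

If $r\ge D$, then $P=I$ and the claims follow from Theorem 1. Assume $r<D$.

**Relaxation.** For $\Pi\in\mathcal F_k$, the matrix $\Pi+(I-\Pi)/D$ lies in $\mathcal K$ and dominates $\Pi$. Hence $\min_{\mathcal K}\mathcal H\le h_k$.

By Theorem 1, Step 3 uses an unbiased gradient. The posterior mean minimizes squared error, so for $\Pi\in\mathcal K$,
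$$\|\operatorname{Cov}(\mu_Y\mid Z_\Pi)\|_F\le\mathbb E\big[\|\mu_Y-\Pi^{-1/2}Z_\Pi\|^2\,\big|\,Z_\Pi\big]\le D\,\mathbb E\big[\|g\|^2\,\big|\,Z_\Pi\big].$$
Since $\mathbb E\|g\|^4\le3D^2$, the stochastic gradient has second moment at most $D^4$. The squared diameter of $\mathcal K$ is at most $D$. The standard bound for averaged projected stochastic gradient descent [27] gives
$$\mathbb E\mathcal H(\hat\Pi)-\min_{\mathcal K}\mathcal H\le\frac{D+\alpha^2TD^4}{2\alpha T}\le\varepsilon\delta.$$
By Markov's inequality, $\mathcal H(\hat\Pi)\le h_k+\varepsilon$ with probability at least $1-\delta$. We work on this event.

**Rounding.** The chosen $r$ satisfies $r\ge1+(\sqrt{k+1}+1+2\sqrt{\log c})^2$. By Theorem 2, each draw in Step 5 fails with probability at most $\binom c2c^{-2}<1/2$. Theorem 1 gives
$$\mathcal H(P)\le\mathcal H(\hat\Pi),\qquad\mathcal E(P)\le\mathcal E(\hat\Pi).$$
This proves Eq. (3) and the running time.

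**Adding the optimal subspace.** Let $P^*$ attain $\mathcal E_d^*$. Put $R=(I-\hat\Pi)^{1/2}$, let $Q$ project onto the range of $RP^*$, and define
$$\Pi'=\hat\Pi+RQR=I-R(I-Q)R.$$
Then $\hat\Pi\preceq\Pi'\preceq I$ and $\operatorname{tr}\Pi'\le k+1+d$. Also $\Pi'$ is the identity on the range of $P^*$. Thus $\Pi'\succeq P^*$, and $\mathcal E(\Pi')\le\mathcal E_d^*$.

Let $\theta=(d+1)/(k+1)$. The matrix $(1-\theta)\Pi'+\theta P^*$ has trace at most $k$. Convexity and Eq. (6) give $h_k\le\mathcal H(\Pi')+\theta\varphi(\mathcal E_d^*)$. Therefore
$$\mathcal H(\hat\Pi)-\mathcal H(\Pi')\le\varepsilon+\theta\varphi(\mathcal E_d^*). \tag{9}$$

**From entropy to error.** Since $\hat\Pi\preceq\Pi'$, there is a contraction $K$ with $K\Pi'^{1/2}=\hat\Pi^{1/2}$. We may realize $Z_{\hat\Pi}$ as $KZ_{\Pi'}$ plus independent Gaussian noise of covariance $I-KK^T$. Let $p$ and $p'$ be the posteriors given $Z_{\hat\Pi}$ and $Z_{\Pi'}$. The left side of Eq. (9) is then $\mathbb E\,\mathrm{KL}(p'\|p)$.

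Let $i$ maximize $p$, let $j$ maximize $p'$, and put $u=\sqrt{p'_j}-\sqrt{p'_i}\ge0$. If $i\ne j$, then $p_i\ge p_j$ gives
$$u^2\le2\sum_y\big(\sqrt{p'_y}-\sqrt{p_y}\big)^2\le2\,\mathrm{KL}(p'\|p),$$
and $p'_i\le1-p'_j$ gives
$$1-p'_i=1-p'_j+u^2+2u\sqrt{p'_i}\le\big(\sqrt{1-p'_j}+u\big)^2.$$
Both bounds are trivial if $i=j$. We have $\mathbb E(1-p'_i)=\mathcal E(\hat\Pi)$ and $\mathbb E(1-p'_j)=\mathcal E(\Pi')$. Minkowski's inequality and Eq. (9) now prove Eq. (4).

Finally, put $\Lambda=\log(3c/\varepsilon_0)$. Then $\varphi(x)\le(x+\varepsilon_0)\Lambda$ on $[0,1]$, and the stated $k$ gives $\theta\le\eta^2/(12\Lambda)$. Squaring Eq. (4) yields
$$\mathcal E(P)\le\Big(1+\frac\eta2\Big)\mathcal E_d^*+\frac6\eta\big(\varepsilon+\theta\varphi(\mathcal E_d^*)\big)\le(1+\eta)\mathcal E_d^*+\varepsilon_0.\qquad\blacksquare$$

### E. Proof of Theorem 4

The reduction in Section 3.1 applies unchanged. Let $X\in\mathbb R^D$ be the reduced sample and $J$ its component. Here $\mathcal H$ denotes the conditional entropy of $J$.

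Given a projection $P^*$ of rank at most $d$, let $P'$ project onto the sum of the ranges of $P$ and $P^*$. Then $\frac k{r+d}P'\in\mathcal F_k$. Convexity and $\mathcal H(0)\le\log n$ give
$$h_k\le\mathcal H(P')+\frac{r+d-k}{k}\log n.$$
We have $r-k\le10\sqrt{k\log n}+25\log n$, so the last term is at most $\varepsilon^2$. The label is a function of $J$. On the event of Eq. (3), therefore,
$$I(Y;P'X\mid PX)\le\mathcal H(P)-\mathcal H(P')\le2\varepsilon^2.$$

Draw $\tilde Z$ from the conditional law of $P'X$ given $PX$, using fresh randomness. By Pinsker's inequality, $(Y,\tilde Z)$ and $(Y,P'X)$ are within total variation distance $\varepsilon$. Any rule based on $P^*X$ is a rule based on $P'X$. Applying it to $\tilde Z$ uses only $PX$ and raises its risk by at most $\varepsilon$. $\blacksquare$

### F. Proof of Theorem 5

**Pair instances.** Take $v_1,\dots,v_m\in\mathbb R^N$, $\rho\in(0,1/2]$ and a spacing $L_0$. Form $2m$ classes in $\mathbb R^{1+N}$ with means $(L_0j,0)$ and $(L_0j,v_j)$, and with priors $(1-\rho)/m$ and $\rho/m$. We identify $v\in\mathbb R^N$ with $(0,v)$.

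Let $b(\Delta)$ be the binary Bayes error at squared distance $\Delta$ with priors $1-\rho$ and $\rho$. It is nonincreasing. Revealing $j$ can only help, so every projection satisfies
$$\mathcal E(P)\ge\frac1m\sum_jb(\|Pv_j\|^2). \tag{10}$$
For $P=1\oplus P_0$, the first coordinate identifies $j$, and the reverse inequality holds up to $2e^{-L_0^2/8}$. Below, $L_0$ is the number of vertices of the input graph, which we assume is large.

**Part 1.** For every $\beta>0$, approximating the chromatic number of an $n$-vertex graph within $n^{1-\beta}$ is NP-hard [28]. Choose $\beta\in(0,1/4)$ with $12C\beta\log(41\sqrt C)\le1/2$. Set
$$\gamma=\beta,\qquad d_0=\beta\log n,\qquad d=\lfloor10d_0\rfloor.$$

Suppose the graph is $n^\beta$-colorable. Consider an induced subgraph with $N\ge\sqrt n$ vertices and at least one edge. Form the pair instance with $\rho=1/2$ and vectors $B(e_i-e_j)$ over its edges, where $B=\lceil\sqrt{50N/\beta}\rceil$. Then $c\le n^2$.

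To bound the optimum, split the color classes into $K\le n^\beta+2d_0$ independent sets $V_a$ of size at most $N/d_0$. The matrix
$$\Pi=\frac{d_0}N\sum_a\mathbf 1_{V_a}\mathbf 1_{V_a}^T$$
lies in $\mathcal F_{d_0}$, and $(e_i-e_j)^T\Pi(e_i-e_j)=2d_0/N$ for every edge.

The edge vectors have at most $K^2$ distinct projections onto the span of the indicators. Corollary 1, applied inside that span, gives a dominating projection $P_0$ of rank at most $(9+o(1))d_0\le d-1$. Every pair then has squared distance at least $100\log n$. Since $b(\Delta)\le e^{-\Delta/8}$, we obtain $\mathcal E_d^*\le2n^{-12}$.

Run the supposed algorithm with $\varepsilon=n^{-11}$. By Eq. (6), either guarantee gives $\mathcal E(P)\le n^{-10}$. The rank $r$ is at most $12Cd_0$.

By Eq. (10), every pair has binary error at most $n^{-8}$. Since $b(50\log n)=n^{-6.25+o(1)}$, its squared distance is at least $50\log n$. Thus
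$$\|Pe_i-Pe_j\|^2\ge\frac{d_0}{2N}\quad\text{for every edge}. \tag{11}$$

As $\sum_i\|Pe_i\|^2\le r$, at least half of the points $Pe_i$ have norm at most $\sqrt{24Cd_0/N}$. Among them, choose a maximal set of centers with separation $\frac14\sqrt{d_0/N}$. A volume bound in dimension $r$ shows that there are at most
$$(41\sqrt C)^{12Cd_0}\le\sqrt n$$
centers. Color each of these points by its nearest center. By Eq. (11), this coloring is proper.

Repeat on the uncolored vertices with fresh colors. Stop when no edge remains or fewer than $\sqrt n$ vertices remain, and color the rest trivially. This uses $O(\sqrt n\log n)$ colors. Each round can be checked, so repetition makes the failure probability small.

On an arbitrary graph, run this procedure and use $n$ colors if it fails. This approximates the chromatic number within $n^{1-\beta}$, which is a contradiction.

**Part 2.** It is NP-hard to distinguish $N$-vertex graphs that have a vertex cover of size at most $0.76N$ from those that have none of size at most $0.87N$ [29]. Set
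$$\gamma=10^{-3},\quad d_0=\lfloor0.76N\rfloor,\quad d=d_0+1,\quad L=24\gamma^{-2}\log N,\quad\rho=\frac1{1+e^L}.$$

We have $b(\Delta)=\rho\,\mathbb E\min(1,e^{L-\ell})$ with $\ell\sim N(\Delta/2,\Delta)$. Chernoff bounds give
$$b\big(2L(1+\gamma)\big)\le\rho N^{-3},\qquad b\big(2L(1-\gamma)\big)\ge\rho(1-N^{-3}).$$
Choose a rational $B$ with $2L(1+\gamma)\le B^2\le2L(1-\gamma)/(1-2\gamma)$. Use the vectors $Be_i$ for vertices and $B(e_i+e_j)$ for edges, so that $m\le N^2$.

Suppose there is a cover of size $d_0$. Projecting onto its coordinates and the first coordinate gives
$$\mathcal E_d^*\le\frac\rho m\big(N-d_0+o(1)\big).$$
Run the supposed algorithm with the inverse-polynomial accuracy $\varepsilon=\rho/(2m)$. Its output has rank at most $d_0+\gamma N$.

Call a vertex or an edge *lost* if its unscaled vector $u$ has $\|Pu\|^2<1-2\gamma$. By Eq. (10), at most $N-d_0$ vertices and edges are lost in total. Let $V$ be the set of vertices that are not lost, and let $f$ count the lost edges. Then $|V|\ge d_0+f$. The bound $\sum_i\|Pe_i\|^2\le d_0+\gamma N$ now gives
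$$|V|\le d_0+3\gamma N,\qquad f\le3\gamma N,\qquad\sum_{i\notin V}\|Pe_i\|^2\le3\gamma N.$$

Every edge that is not lost has an endpoint with $\|Pe_i\|^2\ge1/8$. There are at most $|V|+24\gamma N$ such vertices. Adding one endpoint of each lost edge produces a cover of size at most $d_0+30\gamma N<0.87N$. This distinguishes the two cases, which is a contradiction. $\blacksquare$
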